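# Exact Symmetry from Worst-of-Two Data Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging a least-squares loss over $T$ random rotations reduces the symmetrisation error only like $T^{-1/2}$. Quadrature rules are exact, but need order $K^3$ rotations for polynomials of degree $K$ in three dimensions. We show that this cost can be avoided by rotating each sample independently and keeping the largest loss instead of the average.

For any compact group and differentiable convex losses, we bound the probability that the invariant fit fails to minimise this objective. The bound depends on a coherence parameter of the data, and its exponent is sharp up to a constant. In polynomial regression with $p$ coefficients, **two random rotations per sample give exact invariance** with high probability once there are order $p\log p$ samples. Here the inputs are uniform up to rotation, the target is a polynomial of comparable degree, and the labels are exact or have bounded noise.

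For smooth nonlinear models we prove local counterparts under a nondegeneracy condition. If the labels are noisy and the target is close to an invariant model at which the model class is a manifold, then for large samples all global minimisers are exactly invariant with high probability. This covers deep tanh networks under finite groups and tree tensor networks under rotations.

## 1 Introduction

Conservation of angular momentum in a simulation rests on the rotation invariance of the potential. For a learned potential, invariance can be built into the architecture or encouraged by training on rotated copies of the data. The second option leaves the architecture free, but it is usually only approximate.

Klintebäck, Ortner and Silberman [1] quantified this for polynomial least squares. Averaging the loss over $T$ random rotations leaves a symmetrisation error of order about $T^{-1/2}$. Averaging over a quadrature rule of degree $K$ is exact, but such a rule on $\mathrm{SO}(3)$ has at least $cK^3$ nodes. They concluded that neither scheme is both accurate and cheap, and left nonlinear models open.

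Other analyses of averaging point the same way. Tahmasebi, Weber and Jegelka [2] show that a small random subset of a finite group gives the statistical benefits of symmetry, while exact invariance for rich function classes requires the whole group. For nonconvex losses, Tahmasebi and Weber [3] approximate the fully averaged gradient to accuracy $\varepsilon$ with $O(\varepsilon^{-2}\log|G|)$ group elements. Even the full average can make a stable equilibrium of the equivariant architecture unstable [4]. Exact symmetry is available from explicit constraints or penalties, either on the parameters [5, 6] or on the outputs at pairs of rotated inputs [7].

We ask whether the ordinary loss on a few random copies can produce exact symmetry, with no constraint or tuned penalty. It can, if each sample contributes the largest of its $T$ losses. This *worst-of-$T$* objective is an established heuristic, used for spatial robustness by Engstrom et al. [8] and under the name MaxUp by Gong et al. [9]. The latter show that, for small Gaussian perturbations, it acts as a gradient-norm penalty.

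The closest result to ours is due to Yang, Wang and Heinze-Deml [10]. They prove that minimisers of the worst-case risk are invariant, given infinite data, a supremum over the entire transformation set, and a model class containing all invariant functions. Our theorems concern finite data, as few as two random transformations, and finite-dimensional models.

Section 2 explains the mechanism. In Section 3 we prove a finite-sample exactness theorem for differentiable convex losses and any compact group (Theorem 1). We then bound its coherence parameter in the polynomial setting of [1], for polynomial targets with exact labels or bounded noise (Theorem 2).

Section 4 treats nonlinear models. Near a nondegenerate set of invariant parameters, the worst-of-$T$ loss has the same stationary points and local minima as the invariant architecture, and its gradient flow becomes invariant in finite time (Theorem 3). Stochastic gradient descent started close to that set reduces the symmetrisation error geometrically (Theorem 4). For noisy labels we bound the symmetrisation error of global minimisers (Theorem 5), and show that it vanishes when the target is close to a regular invariant model (Theorem 6).

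## 2 Why a maximum can be exact

This section is motivation only. If $\ell,\ell'$ are the losses of two rotated copies of one sample, then

$$\max\{\ell,\ell'\}=\tfrac12(\ell+\ell')+\tfrac12|\ell-\ell'| .$$

Start from the best invariant model and move in a non-invariant direction. The first term is ordinary augmentation. Averaged over $n$ samples, it has a random slope of order $n^{-1/2}$, which displaces the minimiser of a smooth loss.

The second term vanishes on invariant models and has a kink there. Its contributions cannot cancel, so its slope stays of order one as $n$ grows. Once the kink dominates the random slope, the minimiser does not move at all.

The task is to establish this domination in all directions at once, with hardly more samples than parameters.

## 3 Analysis of Worst-of-$T$ Augmentation

Let $G$ be a compact group with Haar probability measure $H$. We call its elements rotations. For a function $P$ on a space with a $G$-action, put $\mathrm{sym}(P)=\int P\circ Q\,H(dQ)$.

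We consider models $P_\beta$, $\beta\in\mathbb R^p$, for which there is a continuous orthogonal representation $\mathcal D$ of $G$ with

$$P_\beta\circ Q=P_{\mathcal D(Q)^{\top}\beta}. \tag{1}$$

Let $E_{\rm I}$ be the subspace fixed by $\mathcal D$ and $E_{\rm N}$ its orthogonal complement, and write $\beta=\beta_{\rm I}+\beta_{\rm N}$. The model is invariant if $\beta_{\rm N}=0$, and $\int\mathcal D(Q)v\,H(dQ)=0$ for $v\in E_{\rm N}$.

Let $\ell_i(\beta)$ be the loss on sample $i=1,\dots,n$, assumed differentiable. By (1), a copy rotated by $Q$ has loss $\ell_i(\mathcal D(Q)^\top\beta)$. Theorems 1, 3 and 4 use only this formula, so they also apply to equivariant outputs, such as forces, with an invariant loss.

Fix $T\ge2$. Draw independent Haar rotations $Q_{it}$, for $i\le n$ and $t\le T$, independently of the data. Put $D_{it}=\mathcal D(Q_{it})$ and $\ell_{it}(\beta)=\ell_i(D_{it}^\top\beta)$. The objective is

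$$L_{\max}(\beta)=\frac1n\sum_{i=1}^n\max_{t\le T}\ell_{it}(\beta).$$

Its restriction to $E_{\rm I}$ is the loss $L_{\rm I}=\frac1n\sum_i\ell_i|_{E_{\rm I}}$ of the invariant architecture. Evaluating $L_{\max}$ only requires rotating the data; neither $\mathcal D$ nor $E_{\rm I}$ has to be known.

**Definition 1.** For $b\in E_{\rm I}$ and $h\in E_{\rm N}$, let $v_i(b)=(\nabla\ell_i(b))_{\rm N}$ and

$$\|h\|_b^2=\frac1n\sum_{i=1}^n\int\langle\mathcal D(Q)v_i(b),h\rangle^2\,H(dQ).$$

We call $b$ *nondegenerate* if $\|\cdot\|_b$ is a norm on $E_{\rm N}$. For $\kappa\ge1$, we call $b$ *$\kappa$-coherent* if $\langle v_i(b),h\rangle^2\le\kappa\|h\|_b^2$ for all $i$ and all $h\in E_{\rm N}$.

Every $b$ is $np$-coherent. Indeed, $\Sigma_i=\int\mathcal Dv_iv_i^\top\mathcal D^\top dH$ commutes with $\mathcal D$ and has $v_i$ in its range. Hence $v_i^\top\Sigma_i^{\dagger}v_i=\operatorname{rank}\Sigma_i\le p$, and Cauchy–Schwarz gives the claim. In Section 3.3 we obtain $\kappa$ of order $p$.

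Besides Hoeffding's inequality, we use two standard bounds (see [11]).

- **Matrix Chernoff.** Let $Z_j$ be independent random nonnegative quadratic forms in $q$ variables, with $S=\sum_j\mathbb EZ_j$ and $Z_j\le\tau S$. Then $\sum_jZ_j\ge S/2$, except with probability at most $qe^{-1/(8\tau)}$.
- **Bernstein.** A sum of independent centred variables bounded by $a$, with total variance at most $v$, exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2v+2at/3))$.

### 3.1 Random pairs

The following lemma is the core of the paper. Its proof builds a dual certificate from independent parts of the sample, an idea from compressed sensing [12]. Reweighting random points to obtain an exact integral also underlies Monte Carlo cubature [13]. Here the weights must additionally sum to one within each pair.

**Lemma 1.** *Let $X_1,\dots,X_m$ be independent centred random vectors and $X_1',\dots,X_m'$ independent copies. Put $S=\sum_j\mathbb EX_jX_j^\top$, and suppose $X_jX_j^\top\preceq\tau S$ almost surely. With probability at least $1-4me^{-1/(262\tau)}$,*

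$$\sum_{j=1}^m\max\{\langle X_j,h\rangle,\langle X_j',h\rangle\}\ \ge\ \frac{(h^\top Sh)^{1/2}}{8\sqrt\tau}\qquad\text{for all }h .$$

*Proof.* Restricting to the range of $S$ and changing coordinates, we may take $S=\mathrm{Id}$ on $\mathbb R^q$. Then $|X_j|^2\le\tau$, and taking traces gives $q\le m\tau$. The statement is empty for $\tau>1$, so we may assume $q\le m$.

Put $\Delta_j=X_j-X_j'$, so that $|\Delta_j|\le2\sqrt\tau$. Split the indices into sets $J_0,J_1$ by independent fair coins, and for $a=0,1$ define

$$W_a=\sum_{j\in J_a}\Delta_j\Delta_j^\top,\qquad y_a=\sum_{j\in J_a}(X_j+X_j').$$

Averaging also over the coins, $\mathbb EW_a=\mathrm{Id}$. By matrix Chernoff, both $W_a\succeq\frac12\mathrm{Id}$, except with probability $2me^{-1/(32\tau)}$.

When $W_a\succeq\frac12\mathrm{Id}$, set

$$s_j=-\langle W_a^{-1}\Delta_j,\;y_{1-a}\rangle,\qquad j\in J_a .$$

Condition on the coins and on the vectors indexed by $J_a$. Then $W_a^{-1}\Delta_j$ is a fixed vector of length at most $4\sqrt\tau$. Hence $s_j$ is a sum of independent centred terms, bounded by $4\tau$ and of total variance at most $32\tau$. Bernstein's inequality bounds the probability that $|s_j|>\frac12$ by $2e^{-1/(262\tau)}$.

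With the stated probability, therefore, both $W_a\succeq\frac12\mathrm{Id}$ and all $|s_j|\le\frac12$. By construction $\sum_{j\in J_a}s_j\Delta_j=-y_{1-a}$, so

$$\sum_j(X_j+X_j')=-\sum_js_j\Delta_j. \tag{2}$$

For $h\neq0$ it follows that

$$2\sum_j\max\{\langle X_j,h\rangle,\langle X_j',h\rangle\}=\sum_j\big(|\langle\Delta_j,h\rangle|-s_j\langle\Delta_j,h\rangle\big)\ge\frac12\sum_j|\langle\Delta_j,h\rangle|\ge\frac{h^\top(W_0+W_1)h}{4\sqrt\tau\,|h|}.$$

The right side is at least $|h|/(4\sqrt\tau)$. ∎

From now on we write

$$\delta_\kappa=2nT\exp\Big(-\frac{nT}{800\kappa}\Big).$$

**Lemma 2.** *Let $b\in E_{\rm I}$ be $\kappa$-coherent and independent of the rotations. With probability at least $1-\delta_\kappa$,*

$$\frac1n\sum_i\max_t\langle D_{it}v_i(b),h\rangle\ge\frac{\|h\|_b}{8\sqrt\kappa}\qquad\text{for all }h\in E_{\rm N}.$$

*Proof.* Group the centred vectors $D_{it}v_i(b)$ of each sample into $\lfloor T/2\rfloor$ disjoint pairs. This gives $m$ pairs, with $nT/3\le m\le nT/2$. The left side is at least the average of the $m$ pairwise maxima.

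In Lemma 1 we have $h^\top Sh=m\|h\|_b^2$. Since $\|\mathcal D(Q)^\top h\|_b=\|h\|_b$, coherence allows $\tau=\kappa/m$. Lemma 1 now gives the claim. ∎

### 3.2 Convex losses

**Theorem 1.** *Let the $\ell_i$ be convex and differentiable, and fix a minimiser $\bar\beta$ of $L_{\rm I}$. If $\bar\beta$ is $\kappa$-coherent, then with probability at least $1-\delta_\kappa$,*

$$L_{\max}(\beta)\ge L_{\max}(\bar\beta)+\frac{\|\beta_{\rm N}\|_{\bar\beta}}{8\sqrt\kappa}\qquad\text{for all }\beta\in\mathbb R^p .$$

*On this event $\bar\beta$ minimises $L_{\max}$ over $\mathbb R^p$. If $\bar\beta$ is also nondegenerate, then the minimisers of $L_{\max}$ are exactly those of $L_{\rm I}$.*

*Proof.* Since $D_{it}^\top\beta=\beta_{\rm I}+D_{it}^\top\beta_{\rm N}$, convexity gives

$$\ell_{it}(\beta)\ge\ell_i(\bar\beta)+\langle\nabla\ell_i(\bar\beta),\beta_{\rm I}-\bar\beta\rangle+\langle D_{it}v_i(\bar\beta),\beta_{\rm N}\rangle .$$

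Maximise over $t$ and average over $i$. The middle term averages to zero because $\bar\beta$ minimises $L_{\rm I}$, and Lemma 2 bounds the last term. In the nondegenerate case every minimiser therefore lies in $E_{\rm I}$, where $L_{\max}=L_{\rm I}$. ∎

**Remark 1 (sharpness).** Let $G=\{\pm1\}$ act on $\mathbb R^p$ by sign, and let $n=kp$. For each coordinate $j$ take $k$ samples with loss $\frac12(\beta_j-1)^2$. Then $\bar\beta=0$ is nondegenerate and $\kappa$-coherent with $\kappa=p$.

If the $kT$ signs drawn for some coordinate $j$ all agree, every minimiser has $\beta_j=\pm1$. Exactness thus fails with probability at least $1-(1-2^{1-nT/\kappa})^{\kappa}$. So the exponent in $\delta_\kappa$ is optimal up to a constant, and order $\kappa\log\kappa$ copies are necessary in general.

**Remark 2.** For $T=2$, identity (2) says that $\bar\beta$ minimises a weighted average of the rotated losses, with weights $(1\pm s_j)/2\in[\frac14,\frac34]$. The maximum selects such weights implicitly. They depend on the labels and vary between samples, which is why the lower bounds of [1, 2] do not apply.

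Independent rotations with equal weights do not have this effect. Their averaged loss has a gradient at $\bar\beta$ of mean square $\sum_i|v_i|^2/(n^2T)$.

### 3.3 Polynomial regression

We turn to the setting of [1], with real-valued functions. The group $G=\mathrm{SO}(d+1)$ acts diagonally on $S^{N,d}=(S^d)^N$, where $N\ge2$ and $d\ge1$. Let $\mu$ be the uniform probability measure and $\|\cdot\|$ the norm of $L^2(\mu)$.

Let $V_K=V_K^{N,d}$ be the space of polynomials of total degree at most $K$, and $B_K$ its invariant subspace. Put $p_K=\dim V_K^{N,d}$ and $\nu_K=\dim V_K^{N-1,d}\le p_K$.

We expand $P_\beta\in V_K$ in an orthonormal basis. Then (1) holds, and the symmetrisation error is $\varepsilon_{\rm sym}(P_\beta)=\|P_\beta-\mathrm{sym}P_\beta\|=|\beta_{\rm N}|$. The losses are $\ell_i(\beta)=\frac12(P_\beta(R_i)-Y_i)^2$.

The inputs $R_i$ are iid and *uniform up to rotation*: $Q\cdot R_i$ has law $\mu$ for an independent Haar rotation $Q$. As in [1], this allows data stored in a fixed reference frame. The labels are $Y_i=f(R_i)+\xi_i$. The $\xi_i$ are iid, centred and independent of the inputs, with variance $\sigma^2\ge0$ and $|\xi_i|\le a\sigma$ for some $a\ge1$.

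**Theorem 2.** *Let $f\in B_{K_*}$ with $K_*\ge K$, and exclude the trivial case where both $f\in B_K$ and $\sigma=0$. Put $J=K$ if $f\in B_K$, and $J=K+K_*$ otherwise. There is an absolute constant $C$ such that, if $0<\delta\le\frac12$, $T\ge2$ and*

$$n\ge Ca^2\nu_J\log(nT/\delta),\qquad nT\ge Ca^2p_J\log(nT/\delta),$$

*then with probability at least $1-\delta$ the minimiser of $L_{\max}$ over $V_K$ is unique and equals the least-squares fit in $B_K$. In particular, its symmetrisation error is zero.*

*Proof.* For a polynomial $u$ write $[u]_i=\int u(Q\cdot R_i)^2H(dQ)$. For $u\in V_J$ we have

$$u(R)^2\le p_J\|u\|^2\quad\text{for all }R,\qquad [u]_i\le\nu_J\|u\|^2. \tag{3}$$

Indeed, $G^N$ acts transitively and preserves $V_J$, so the squares of an orthonormal basis sum to the constant $p_J$. This gives the first bound. For the second, apply the first bound in the last $N-1$ variables and integrate over $Q$, under which the first particle is uniform.

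Since $\mathbb E[u]_i=\|u\|^2$, matrix Chernoff shows that, except with probability $p_Je^{-n/(8\nu_J)}$,

$$\sum_i[u]_i\ge\frac n2\|u\|^2\qquad\text{for all }u\in V_J. \tag{4}$$

Fix inputs for which (4) holds.

*The residuals.* For $u\in B_K$ we have $[u]_i=u(R_i)^2$. By (4), the invariant fit $\bar\beta$ is therefore unique. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{(u(R_i))_i:u\in B_K\}$. By (3) and (4), $\Pi_{ii}\le2\nu_J/n$.

Let $f_0\in B_{K_*}$ be $f$ minus the invariant fit to the noise-free labels. It vanishes exactly when $f\in B_K$. The residuals $r_i=Y_i-P_{\bar\beta}(R_i)$ are

$$r_i=z_i-(\Pi\xi)_i,\qquad z_i=f_0(R_i)+\xi_i .$$

As $\sum_j\Pi_{ij}^2=\Pi_{ii}$, Hoeffding's inequality gives $|(\Pi\xi)_i|\le\sigma/4$ for all $i$, except with probability $2ne^{-n/(64a^2\nu_J)}$.

Put $w_i=f_0(R_i)^2+\sigma^2$. Then $\mathbb Ez_i^2=w_i$ and $z_i^2\le2a^2w_i$. On the event just described,

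$$\tfrac12z_i^2-\tfrac1{16}w_i\le r_i^2\le5a^2w_i. \tag{5}$$

*The coherence.* For $u\in V_K$ let $F(u)=\sum_iw_i[u]_i$. Since $f_0$ is invariant, $w_i[u]_i=[f_0u]_i+\sigma^2[u]_i$. Moreover $f_0u\in V_J$. Applying (3) and (4) to $f_0u$ and to $u$ yields

$$F(u)\ge\frac n2\big(\|f_0u\|^2+\sigma^2\|u\|^2\big),\qquad w_iu(R_i)^2\le\frac{2p_J}nF(u),\qquad w_i[u]_i\le\frac{2\nu_J}nF(u).$$

A product of nonzero polynomials on the connected manifold $S^{N,d}$ is nonzero, so $F$ is positive definite.

Apply matrix Chernoff over the noise, with $\tau=4a^2\nu_J/n$. It gives $\sum_iz_i^2[u]_i\ge F(u)/2$ on $V_K$, except with probability $p_Ke^{-n/(32a^2\nu_J)}$. By (5), it follows that $\sum_ir_i^2[u]_i\ge F(u)/8$.

For $h\in E_{\rm N}$ we have $\langle v_i(\bar\beta),h\rangle=-r_iP_h(R_i)$ and $n\|h\|_{\bar\beta}^2=\sum_ir_i^2[P_h]_i$. Thus $\bar\beta$ is nondegenerate, and

$$\langle v_i(\bar\beta),h\rangle^2\le\frac{10a^2p_J}{n}F(P_h)\le80a^2p_J\|h\|_{\bar\beta}^2 .$$

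Now apply Theorem 1, conditionally on the data, with $\kappa=80a^2p_J$. For large $C$ we have $p_J\le nT$, and each of the four failure probabilities is at most $\delta/4$. ∎

**Remark 3.** Fix $N,d,a,\delta$ and let $K_*=O(K)$, so that $p_J=O(p_K)$. Then $T=2$ suffices with order $p_K\log p_K$ samples. Exact invariance is obtained from $2n$ augmented points, whereas quadrature on $\mathrm{SO}(3)$ uses at least $cnK^3$.

The number of points is optimal up to the logarithm. If $nT<p_K$, some nonzero polynomial vanishes at every augmented point, and the minimiser is not unique.

**Remark 4.** A qualitative version holds for every continuous invariant $f\notin B_K$ with exact labels. Let $f_K$ be its projection onto $B_K$. By the strong law of large numbers, $P_{\bar\beta}\to f_K$ and $\|h\|_{\bar\beta}\to\|(f-f_K)P_h\|$. The limit is a norm and the $v_i$ stay bounded, so $\kappa$ stays bounded. By Theorem 1 and the Borel–Cantelli lemma, the worst-of-two fit is almost surely exactly invariant for all large $n$.

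## 4 Nonlinear Models

Identity (1) also holds for multilayer networks whose hidden layers carry representations commuting with the activations [4]. In that case $E_{\rm I}$ is the corresponding equivariant architecture. We now drop convexity.

### 4.1 Loss landscape and gradient flow

**Assumption 1.** The set $\mathcal K\subset E_{\rm I}$ is compact. It may depend on the data but not on the rotations. There are constants $\kappa\ge1$ and $\lambda,\Lambda,\rho>0$ such that, with $\gamma=\lambda/(16\sqrt\kappa)$:

- every $b\in\mathcal K$ is $\kappa$-coherent and satisfies $\|h\|_b\ge\lambda|h|$ on $E_{\rm N}$;
- each $\nabla\ell_i$ is $\Lambda$-Lipschitz on every open ball of radius $2\rho$ centred in $\mathcal K$;
- $3\Lambda\rho\le\gamma$.

Let $U=\{\beta:\operatorname{dist}(\beta,\mathcal K)<\rho\}$. The Clarke subdifferential $\partial L_{\max}(\beta)$ consists of the averages $\frac1n\sum_ig_i$, where $g_i$ is a convex combination of those $\nabla\ell_{it}(\beta)$ for which $t$ attains the maximum.

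**Lemma 3.** *Let Assumption 1 hold. Let $\beta\in U$, $h=\beta_{\rm N}$, and $b\in\mathcal K$ with $|\beta-b|<2\rho$. If $t_*$ maximises $\ell_{it}(\beta)$, then both $\ell_{it_*}(\beta)-\ell_i(\beta_{\rm I})$ and $\langle\nabla\ell_{it_*}(\beta),h\rangle$ are at least*

$$\max_t\langle D_{it}v_i(b),h\rangle-\gamma|h| .$$

*Proof.* The ball of radius $2\rho$ about $b$ is convex, rotation invariant and contains $\beta_{\rm I}$. Also $|h|<\rho$. For every $t$, Taylor's inequality gives

$$\ell_{it}(\beta)-\ell_i(\beta_{\rm I})\ge\langle\nabla\ell_i(\beta_{\rm I}),D_{it}^\top h\rangle-\tfrac\Lambda2|h|^2\ge\langle D_{it}v_i(b),h\rangle-\tfrac52\Lambda\rho|h| .$$

Since $\ell_{it_*}(\beta_{\rm I})=\ell_i(\beta_{\rm I})$, Taylor's inequality at $\beta$ gives

$$\langle\nabla\ell_{it_*}(\beta),h\rangle\ge\ell_{it_*}(\beta)-\ell_i(\beta_{\rm I})-\tfrac12\Lambda\rho|h|.$$

Both claims follow from $3\Lambda\rho\le\gamma$. ∎

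**Theorem 3.** *Let Assumption 1 hold, and let $\mathcal K$ have a $\rho$-net consisting of $\mathcal N$ of its points. With probability at least $1-\mathcal N\delta_\kappa$, the following hold.*

*(a) For all $\beta\in U$ and $g\in\partial L_{\max}(\beta)$,*

$$L_{\max}(\beta)\ge L_{\rm I}(\beta_{\rm I})+\gamma|\beta_{\rm N}|,\qquad\langle g,\beta_{\rm N}\rangle\ge\gamma|\beta_{\rm N}| .$$

*(b) In $U$, the stationary points and local minimisers of $L_{\max}$ are exactly those of $L_{\rm I}$.*

*(c) Let $\beta(s)$ be an absolutely continuous solution of $\dot\beta\in-\partial L_{\max}(\beta)$ that stays in $U$ on $[0,s_1]$. Then $\beta_{\rm N}(s)=0$ for $|\beta_{\rm N}(0)|/\gamma\le s\le s_1$, and there $\dot\beta=-\nabla L_{\rm I}(\beta)$.*

*(d) If $\mathcal K$ contains a trajectory $b([0,s_1])$ of the gradient flow of $L_{\rm I}$, then every solution with $|\beta(0)-b(0)|<\rho e^{-\Lambda s_1}$ stays in $U$ on $[0,s_1]$.*

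*Proof.* By Lemma 2 and a union bound, every net point $b$ satisfies $\frac1n\sum_i\max_t\langle D_{it}v_i(b),h\rangle\ge2\gamma|h|$ on $E_{\rm N}$. Each $\beta\in U$ is at distance less than $2\rho$ from a net point. Averaging Lemma 3 over $i$ gives (a).

Let $b\in U\cap E_{\rm I}$. All copies attain the maximum at $b$, so $\partial L_{\max}(b)=\nabla L_{\rm I}(b)+Z$ for a compact convex set $Z\subset E_{\rm N}$. The support function of $Z$ is the directional derivative of $L_{\max}$ along $E_{\rm N}$, which is nonnegative by (a). Hence $0\in Z$, and

$$\partial L_{\max}(b)\cap E_{\rm I}=\{\nabla L_{\rm I}(b)\}. \tag{6}$$

By (a), all stationary points in $U$ lie in $E_{\rm I}$, and so do all local minimisers. Then (6) identifies the stationary points. The first inequality in (a) shows that a local minimiser of $L_{\rm I}$ is one of $L_{\max}$. This proves (b).

Along a solution in $U$, part (a) gives $\frac{d}{ds}\frac12|\beta_{\rm N}|^2\le-\gamma|\beta_{\rm N}|$ almost everywhere. So $|\beta_{\rm N}|$ decreases at speed at least $\gamma$ until it vanishes, and then remains zero. From then on $\dot\beta\in E_{\rm I}$, and (6) gives (c).

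For (d), note from (6) that $b(s)$ solves the same inclusion. If $\beta,\beta'$ lie in one of the balls of Assumption 1 and $g\in\partial L_{\max}(\beta)$, Taylor's inequality for the maximal copies gives

$$L_{\max}(\beta')\ge L_{\max}(\beta)+\langle g,\beta'-\beta\rangle-\tfrac\Lambda2|\beta'-\beta|^2 .$$

Add this to the same inequality with the points exchanged. We obtain $\frac d{ds}|\beta-b|^2\le2\Lambda|\beta-b|^2$ as long as $|\beta(s)-b(s)|<\rho$. Grönwall's lemma completes the proof. ∎

**Remark 5.** No sign condition on the Hessian in the non-invariant directions is needed, so the instability described in [4] is absent. For example, let $G=\{\pm1\}$ act on $\mathbb R$ by sign and let $\ell_i(\beta)=\beta-\beta^2$. The fully averaged loss $-\beta^2$ has a maximum at the invariant point $0$. The worst-of-two loss has a strict local minimum there with probability at least $1-\delta_1$.

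Part (c) is an instance of finite identification, a familiar effect in nonsmooth optimisation [14].

### 4.2 Stochastic gradient descent

In practice rotations are redrawn during training. At step $k$, choose a uniform index $i$ and two fresh Haar rotations. Let $g_k$ be the gradient at $\beta_k$ of the larger of the two rotated losses, taking the first in case of a tie. Set $\beta_{k+1}=\beta_k-\eta_kg_k$.

The next proof combines geometric step decay, as in [15], with the drift method of Hajek [16]. It needs no lower bound on $n$ beyond what Assumption 1 entails.

**Theorem 4.** *Let Assumption 1 hold, and let $|\nabla\ell_i|\le M$ on $U$, where $M\ge\gamma$. Given $k_1\ge1$ and $\delta\in(0,1)$, put*

$$\theta=\frac\gamma M,\qquad\omega=2\log\frac{k_1}\delta+5,\qquad\alpha=\frac{\theta^2}{8\omega},\qquad\eta_k=\frac{\alpha\rho}{4M}(1+\alpha)^{-k}.$$

*If $\operatorname{dist}(\beta_0,\mathcal K)\le\theta\rho/64$, then $|\beta_k-\beta_0|\le\rho/2$ for all $k$, and with probability at least $1-\delta$,*

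$$|(\beta_k)_{\rm N}|\le\frac{\theta\rho}{32}(1+\alpha)^{-k}\qquad\text{for all }k\le k_1 .$$

*Proof.* The set $U$ is rotation invariant and $M\sum_k\eta_k\le\rho/2$. By induction, the iterates stay in $U$ and within $\rho/2$ of $\beta_0$.

Condition on the past, and let $h=(\beta_k)_{\rm N}\ne0$. Choose $b\in\mathcal K$ within $\rho$ of $\beta_k$. Let $X,X'$ be the values of $\langle\mathcal D(Q)v_i(b),h\rangle$ for the two new rotations. Given $i$, they are independent, centred and bounded by $\sqrt\kappa\|h\|_b$. Therefore

$$\mathbb E\max\{X,X'\}=\tfrac12\mathbb E|X-X'|\ge\frac{\mathbb E(X-X')^2}{4\sqrt\kappa\|h\|_b}=\frac{\|h\|_b}{2\sqrt\kappa}\ge8\gamma|h| .$$

By Lemma 3, the variable $\zeta=\langle g_k,h\rangle/(M|h|)\in[-1,1]$ has conditional mean at least $\theta$.

Put $z_k=|(\beta_k)_{\rm N}|/(M\eta_k)$ and $z_*=\omega/\theta$. Then $z_0\le z_*/2$, and we must show that $z_k\le z_*$ for $k\le k_1$. Expanding the square of $|h-\eta_k(g_k)_{\rm N}|$ and using the triangle inequality give

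$$\frac{z_{k+1}}{1+\alpha}\le\min\Big\{z_k-\zeta+\frac1{2z_k},\ z_k+1\Big\},$$

and the second bound also holds when $h=0$. Note that $\alpha(z_*+1)\le\theta/4$. There are two cases.

- If $2/\theta\le z_k\le z_*$, then $z_{k+1}\le z_k-\zeta+\theta/2$. Hoeffding's lemma gives $\mathbb Ee^{-\theta\zeta}\le e^{-\theta^2/2}$, so the conditional mean of $e^{\theta z_{k+1}}$ is at most $e^{\theta z_k}$.
- If $z_k<2/\theta$, then $e^{\theta z_{k+1}}\le e^4$.

Stop the process when it first exceeds $z_*$. At time $k_1$, the stopped value of $e^{\theta z}$ has mean at most $e^{\omega/2}+e^4k_1$. By Markov's inequality, the probability of having stopped is at most $e^{-\omega/2}+k_1e^{4-\omega}\le\delta$. ∎

For fixed constants, reaching $|\beta_{\rm N}|\le\varepsilon$ therefore takes $O(\log\varepsilon^{-1}\,\log\log\varepsilon^{-1})$ rotations in total. The theorem concerns symmetry only; it does not assert that the invariant part converges to a minimiser.

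### 4.3 Global minimisers

We finally work with a class of functions, so that no action on parameters is required. Let $G$ act continuously on a compact metric space $X$, preserving a probability measure $\mu$ of full support. Let $\mathcal F\subset C(X)$ be compact.

The inputs are iid and uniform up to rotation with respect to $\mu$. The labels are $Y_i=f(R_i)+\xi_i$, with $f$ continuous and invariant. The noise is iid, centred and independent of the inputs, and $\sigma_1=\mathbb E|\xi_i|>0$. We assume that $f$, the noise and all $P\in\mathcal F$ are bounded, and rescale so that the bound is $1$.

Take $T=2$, and let $\hat P$ be any global minimiser over $\mathcal F$ of

$$\sum_{i=1}^n\max_{t=1,2}\big(P(Q_{it}\cdot R_i)-Y_i\big)^2 .$$

Define

$$\mathcal E(P)=\|P-f\|_{L^2}^2+\sigma_1\|P-\mathrm{sym}P\|_{L^1},$$

and let $\mathcal N(\epsilon)$ be the size of a smallest $\epsilon$-net of $\mathcal F$ in the supremum norm.

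**Theorem 5.** *There is an absolute constant $C$ such that, for $\epsilon>0$ and $0<\delta\le\frac12$, with probability at least $1-\delta$ every minimiser satisfies*

$$\mathcal E(\hat P)\le12\min_{P\in\mathcal F}\mathcal E(P)+C\epsilon+\frac Cn\log\frac{\mathcal N(\epsilon)}\delta .$$

*Proof.* For one sample, let $u,u'$ be the values of $P-f$ at its two copies, and put $u_\pm=(u\pm u')/2$. The excess loss is

$$Z_P=\max\{(u-\xi)^2,(u'-\xi)^2\}-\xi^2=u_+^2+u_-^2-2u_+\xi+2|u_+-\xi|\,|u_-| .$$

We have $\mathbb E(u_+^2+u_-^2)=\|P-f\|_{L^2}^2$ and $\mathbb Eu_+\xi=0$. For real $x$,

$$\sigma_1/2\le\max\{|x|,\sigma_1-|x|\}\le\mathbb E|x-\xi|\le|x|+\sigma_1 .$$

By Jensen's inequality and the triangle inequality, $2\mathbb E|u_-|$ lies between $\|P-\mathrm{sym}P\|_{L^1}$ and twice that number. Together with $2|u_+u_-|\le u_+^2+u_-^2$, these facts give

$$\tfrac12\mathcal E(P)\le\mathbb EZ_P\le2\mathcal E(P). \tag{7}$$

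Moreover $|Z_P|\le4\max\{|u|,|u'|\}\le8$. Hence $\mathbb EZ_P^2\le32\|P-f\|_{L^2}^2\le32\,\mathbb EZ_P$.

Apply Bernstein's inequality to the sample mean $\bar Z_P$ at each net point, and use that $Z_P$ is $6$-Lipschitz in $P$. With probability at least $1-\delta$, for all $P\in\mathcal F$,

$$|\bar Z_P-\mathbb EZ_P|\le\tfrac12\mathbb EZ_P+e,\qquad e=C'\Big(\epsilon+\frac1n\log\frac{\mathcal N(\epsilon)}\delta\Big),$$

with $C'$ absolute. Since $\bar Z_{\hat P}\le\bar Z_P$, we obtain $\mathbb EZ_{\hat P}\le3\mathbb EZ_P+4e$. Now use (7). ∎

Suppose, for instance, that $\mathcal F$ contains $f$ and is a Lipschitz image of a compact subset of $\mathbb R^p$. This allows bounded-weight ReLU networks of any fixed depth. Taking $\epsilon=1/n$, the $L^1$ symmetrisation error is $O(p\log n/(\sigma_1n))$, which is the square of the usual estimation rate. Under a regularity condition it vanishes.

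**Theorem 6.** *Suppose in addition that $\mathcal F$ is closed under rotations. Let $P^\circ\in\mathcal F$ be invariant, and suppose that near $P^\circ$ the set $\mathcal F$ is a finite-dimensional embedded $C^2$ submanifold of $C(X)$. There are $c,C>0$, independent of $n$ and $f$, such that if $\|f-P^\circ\|_{L^2}\le c$, then with probability at least $1-Ce^{-cn}$ every global minimiser $\hat P$ is exactly invariant.*

*Proof.* We first linearise the group action, as in Bochner's linearisation theorem. Rotations preserve $\mathcal F$ and fix $P^\circ$, so they preserve the tangent space at $P^\circ$. An $L^2$-orthonormal basis $\varphi=(\varphi_1,\dots,\varphi_p)$ of that space satisfies $\varphi(Q\cdot R)=\mathcal D(Q)\varphi(R)$ for an orthogonal representation $\mathcal D$.

The map $\chi(P)=\int(P-P^\circ)\varphi\,d\mu$ satisfies $\chi(P\circ Q)=\mathcal D(Q)^\top\chi(P)$. By the inverse function theorem, it is a $C^2$ chart on a small supremum-norm ball of $\mathcal F$ about $P^\circ$. That ball is rotation invariant. The inverse $\beta\mapsto P_\beta$ therefore satisfies (1), and its gradient at $0$ is $\varphi$.

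Take $\ell_i(\beta)=\frac12(P_\beta(R_i)-Y_i)^2$ and $\mathcal K=\{0\}$. Near $0$, the gradients have a Lipschitz constant independent of the data. The vectors

$$v_i(0)=(P^\circ(R_i)-Y_i)\,\varphi(R_i)_{\rm N}$$

are bounded by $M=3\sup|\varphi|$. Since $\mathbb E[(P^\circ(R_i)-Y_i)^2\mid R_i]\ge\sigma_1^2$, we have $\mathbb E\|h\|_0^2\ge\sigma_1^2|h|^2$ on $E_{\rm N}$.

By matrix Chernoff, $\|h\|_0^2\ge\sigma_1^2|h|^2/2$ on $E_{\rm N}$, except with probability $pe^{-n\sigma_1^2/(8M^2)}$. On this event Assumption 1 holds with $\kappa=1+2M^2/\sigma_1^2$ and a radius $\rho$ independent of $n$, $f$ and the data. By Theorem 3(a), except with further probability $\delta_\kappa$, no $P_\beta$ with $|\beta|<\rho$ and $\beta_{\rm N}\ne0$ is a minimiser, because $P_{\beta_{\rm I}}$ has smaller loss.

The complement of $\{P_\beta:|\beta|<\rho\}$ in $\mathcal F$ is compact and omits $P^\circ$. Its elements are thus at $L^2$ distance at least some $r_0>0$ from $P^\circ$. Apply Theorem 5 with $\delta=e^{-cn}$, using $\mathcal E(P^\circ)\le c^2$. For small $c$ and $\epsilon$ and large $n$, it gives $\|\hat P-P^\circ\|_{L^2}<r_0$. Hence $\hat P=P_\beta$ with $|\beta|<\rho$, and so $\beta_{\rm N}=0$. Small $n$ are absorbed into $C$. ∎

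We give two classes of deep models to which Theorem 6 applies.

**Tree tensor networks.** Let $X=S^{N,d}$ and $G=\mathrm{SO}(d+1)$, and fix a binary tree on the $N$ particles. Let $\mathcal F$ consist of the functions in $(V_K^{1,d})^{\otimes N}$ with supremum norm at most $1$ and hierarchical ranks at most prescribed values. These are multilinear networks with unconstrained coupling tensors.

Rotations preserve the ranks. The tensors whose ranks equal the prescribed values form an embedded submanifold [17], which is relatively open among tensors of at most those ranks. So Theorem 6 applies at every invariant $P^\circ$ that attains the ranks and has supremum norm less than $1$.

**Fully connected tanh networks.** Let a finite group $G\subset\mathrm O(d)$ act on the unit ball $X\subset\mathbb R^d$ with its uniform measure. Let $\mathcal F$ consist of the tanh networks with fixed depth and widths, affine scalar output, and parameters in a closed Euclidean ball about $0$. This class is compact and closed under rotations.

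Call a network *minimal* if every hidden neuron has nonzero incoming and outgoing weight vectors, and no two neurons in one layer have the same incoming weights and bias up to a common sign. Group-convolutional networks with generic filters and biases are minimal and invariant.

Let $P^\circ$ be an invariant minimal network with parameters in the interior of the ball. By Lemma 4 in the Appendix, the parametrisation is an immersion there. By the same lemma and compactness, every neighbourhood of these parameters covers a neighbourhood of $P^\circ$ in $\mathcal F$. Thus $\mathcal F$ is an embedded submanifold near $P^\circ$, and Theorem 6 applies although no weights are shared during training.

## 5 Conclusion

The high cost found in [1] is tied to averaging the rotated losses with prescribed weights. With independent rotations and a maximum, two copies per sample reproduce the invariant polynomial fit exactly under the hypotheses of Theorem 2. For targets of comparable degree, the sample size needed is within a logarithm of the number of coefficients. The same mechanism works for nonlinear models, and it can stabilise invariant minima that are unstable under the full group average.

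Several limitations remain. The objective is nonsmooth, and we have counted rotated copies rather than arithmetic operations. The kink comes from nonzero residuals, so the nondegeneracy condition excludes interpolation. Theorems 3 and 4 are local. Theorems 5 and 6 need label noise and do not say how to find a global minimiser. We have not optimised the constants or carried out numerical tests.

## 6 Appendix

The following lemma is not new. Identifiability is due to Vlačić and Bölcskei [18], and full rank of the derivative to Grohs and Trödler [19], whose argument also isolates poles of single neurons. We include a proof of the precise form used above.

**Lemma 4.** *Any tanh network with the same widths and the same function as a minimal one is obtained from it by permuting hidden neurons and changing their signs. At a minimal network, the derivative of the function with respect to the parameters is injective.*

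*Proof.* By analyticity we may work on $\mathbb R^d$, in the field of quotients of complex-valued real-analytic functions. Let $U_1$ be the real affine functions, and $U_{l+1}$ the real span of $1$ and $\{\tanh u:u\in U_l\}$. Let $F_0=\mathbb C(x_1,\dots,x_d)$ and $F_l=F_{l-1}(e^u:u\in U_l)$. Then $U_l\subset F_{l-1}$, and each $F_l$ is closed under partial derivatives. We prove two claims.

- $(A_l)$: if $u\in U_l$ is nonconstant, then $e^u\notin F_{l-1}$.
- $(B_l)$: if $u_1,\dots,u_m\in U_l$ are nonconstant and distinct up to sign, then $1$, the $\tanh u_j$ and the $\tanh^2u_j$ are linearly independent over $F_{l-1}$.

Claim $(A_1)$ is clear. We assume $(A_l)$ and deduce $(B_l)$ and $(A_{l+1})$.

First, exponentials of elements of $U_l$ that are distinct modulo constants are linearly independent over $F_{l-1}$. Indeed, normalise a shortest relation as $1+\sum_ja_je^{u_j}=0$. Its derivatives are shorter relations, hence trivial. So each $a_je^{u_j}$ is constant, contradicting $(A_l)$.

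Now take $u_j$ as in $(B_l)$, and put $\tilde u_j=2(u_j-u_j(0))$. Let $\Gamma$ be any finitely generated subgroup of $\{u\in U_l:u(0)=0\}$ containing the $\tilde u_j$. Then $\mathcal A=F_{l-1}[e^u:u\in\Gamma]$ is a Laurent polynomial ring. It has unique factorisation and is closed under partial derivatives. We have

$$\tanh u_j=1-2/\psi_j,\qquad\psi_j=1+c_je^{\tilde u_j},\qquad c_j=e^{2u_j(0)}>0 .$$

Choose a homomorphism $\iota:\Gamma\to\mathbb Z$ that is injective on $\{0,\pm\tilde u_1,\dots,\pm\tilde u_m\}$. After changing signs, $n_j=\iota(\tilde u_j)>0$, and the pairs $(n_j,c_j)$ are distinct. Take $j$ with $n_j$ maximal and let $z=c_j^{-1/n_j}e^{i\pi/n_j}$.

The algebra homomorphism $\mathcal A\to F_{l-1}$ given by $e^u\mapsto z^{\iota(u)}$ annihilates $\psi_j$ and no other $\psi_k$. Hence some prime factor of $\psi_j$ divides no other $\psi_k$. At this prime $\tanh u_j$ has a pole, and the other $\tanh u_k$ do not. Applying this to the indices that occur in a nontrivial relation gives a contradiction, which proves $(B_l)$.

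For $(A_{l+1})$, write a nonconstant $u\in U_{l+1}$ as $a_0+\sum_ka_k\tanh u_k$, with $u_k$ as in $(B_l)$ and all $a_k\ne0$ for $k\ge1$. Suppose $w=e^u\in F_l$, and choose $\Gamma$ so large that $w$ is a quotient of elements of $\mathcal A$. Take $j$ and the prime as above, and a partial derivative $\partial$ with $\partial u_j\ne0$. Then

$$\frac{\partial w}w=\sum_ka_k\,\partial u_k\,(1-\tanh^2u_k)$$

has a pole of order at least two at that prime. A logarithmic derivative has at most simple poles, so this is impossible.

By $(B_l)$ and induction, the pre-activations $u_j$ in each hidden layer of a minimal network are nonconstant and distinct up to sign. We prove both assertions of the lemma by descending from the output.

Suppose a second network has the same pre-activations in layer $l+1$. Each $\tanh u_j$ of layer $l$ occurs in one of them with nonzero weight. By $(B_l)$, $u_j$ agrees up to sign with a pre-activation in layer $l$ of the second network. As the widths agree, this defines a signed permutation. After applying it, $(B_l)$ shows that the weights and biases of layer $l+1$ agree.

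Similarly, suppose a parameter variation leaves the pre-activations of layer $l+1$ unchanged to first order. With weights $W$ and biases $b$, this means that for all $k$,

$$\dot b_k+\sum_j\dot W_{kj}\tanh u_j+\sum_jW_{kj}\,\dot u_j\,(1-\tanh^2u_j)=0,\qquad\dot u_j\in F_{l-1}.$$

By $(B_l)$, all $W_{kj}\dot u_j$ vanish. Minimality gives $\dot u_j=0$, and then $\dot W=0$ and $\dot b=0$.

Both descents end in the first layer, whose affine pre-activations determine its parameters. ∎
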